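# A Short Proof of the Oracle Property in Joint Mean and Covariance Models

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Kou and Pan on penalized maximum likelihood in normal joint mean and covariance models. Existence, consistency, sparsity and asymptotic normality all follow from one linearization of the gradient, whether the number $s$ of parameters is fixed or grows with $s^5/n\to0$. We assume bounded cluster sizes, covariates and true Cholesky parameters, a well-conditioned information matrix, the usual conditions on tuning and signal size, and local regularity of the penalty. Some of these requirements are only implicit in the original statement, and we show by examples that it fails without them. Sharpening one inequality relaxes the growth condition to $s^3/n\to0$.

## 1 Introduction

In a longitudinal study, explanatory variables may affect both the mean of the response and its within-subject covariance. Pourahmadi [10] used the modified Cholesky decomposition to describe both by unconstrained regressions. Kou and Pan [7] proposed selecting variables in these regressions by penalized likelihood. Their main result is the oracle property: a consistent local maximizer sets the zero coefficients to zero and is asymptotically normal in the others.

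Their proof follows Fan and Li [1] and Fan and Peng [3]. The objective is expanded on a sphere to obtain consistency. Its partial derivatives are expanded to obtain sparsity. The score equation of the reduced model is then expanded to obtain normality. In [7] this is done once for fixed and once for growing dimension, the final part only in outline. Fan and Lv [2] and Kwon and Kim [8] reach much higher dimensions by solving the reduced problem first and then checking optimality in the full problem. Gauss and Nagler [4] develop that approach for general estimating equations, using matrix concentration and chaining. To use a general theorem of this kind here, one must still verify its likelihood conditions.

In this paper we expand only once. Each subject depends on the parameter through a predictor of bounded dimension, so a single derivative bound covers all three regressions. After the penalties on the nonzero coefficients are absorbed into the likelihood, this gives one inequality for the gradient, (8) below. Integrating it along a segment gives existence and consistency. Its rows for the zero coefficients give sparsity, and its remaining rows give normality. There is no reduced problem to solve, no sufficient condition for a local maximum to check, and no distinction between fixed and growing dimension. The only probabilistic tools are Markov's inequality and Lyapunov's central limit theorem.

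The ingredients have precedents. The variance bound for the Hessian and the comparison of the score with the slope of the penalty come from [1, 3] and are used in [7]. Spokoiny [11] derives expansions of quadratically penalized estimators from a uniform bound on the gradient remainder. Loh and Wainwright [9] move the smooth part of a nonconvex penalty into the loss. Our contribution is an arrangement of these ideas in which one estimate does all the work.

Section 2 states the model, the conditions and the theorems. Section 3 relaxes the growth conditions. Section 4 shows that the statement in [7] is false if read literally, which explains the form of our conditions. Section 5 contains a short discussion. The linearization is proved in Appendix A and the theorems in Appendix B.

## 2 Oracle Property of the Penalized Estimator

### 2.1 Models for the Mean and Covariance

Let $y_i=(y_{i1},\dots,y_{im_i})^T\sim N(\mu_i,\Sigma_i)$, $i=1,\dots,n$, be independent. Write $T_i\Sigma_iT_i^T=\mathrm{diag}(\sigma_{i1}^2,\dots,\sigma_{im_i}^2)$, where $T_i$ is unit lower triangular with entries $-\phi_{ijk}$ below the diagonal. The model is

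$$\mu_{ij}=x_{ij}^T\beta,\qquad \phi_{ijk}=z_{ijk}^T\gamma,\qquad \log\sigma_{ij}^2=h_{ij}^T\lambda .$$

The parameter is $\theta=(\beta^T,\gamma^T,\lambda^T)^T\in\mathbb R^s$, where $s=s_n$ may be fixed or may grow. Up to a constant, the log-likelihood is

$$\ell(\theta)=-\frac12\sum_{i,j}\Big[\log\sigma_{ij}^2+\sigma_{ij}^{-2}\Big\{y_{ij}-\mu_{ij}-\sum_{k<j}\phi_{ijk}(y_{ik}-\mu_{ik})\Big\}^2\Big].\tag{1}$$

Let $\theta_0$ be the true value, $S=\{j:\theta_{0j}\ne0\}$, and $\bar I$ the Fisher information at $\theta_0$ divided by $n$. A subscript $S$ denotes a subvector or principal submatrix. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $C$ for constants not depending on $n$ or $i$.

### 2.2 Penalized Likelihood

The objective is

$$Q(\theta)=\ell(\theta)-n\sum_{j=1}^s p_j(|\theta_j|).$$

Each penalty $p_j$ has a tuning parameter $\tau_j>0$, and both may depend on $n$. We take $p_j$ to be continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$, with $p_j\ge0=p_j(0)$. In [7], $p_j=p_{\tau_j}$, with one tuning parameter for each of $\beta,\gamma,\lambda$. We do not need the $p_j$ to belong to one family.

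Put $P_j(t)=p_j(|t|)$. Define a vector $c$ and a diagonal matrix $A$ by

$$c_j=P_j'(\theta_{0j}),\qquad A_{jj}=P_j''(\theta_{0j})\qquad(j\in S),$$

with zero entries for $j\notin S$. As in [7], these derivatives are assumed to exist, and we set $a_n=\max_j|c_j|$ and $b_n=\|A\|$.

Let $\delta_n=\sqrt{s/n}$, and let $r_n$ be a sequence with $r_n/\delta_n\to\infty$, however slowly. Let $\omega_n$ be the least number such that

$$|P_j'(\theta_{0j}+v)-c_j-A_{jj}v|\le\omega_n|v|\qquad(j\in S,\ |v|\le r_n,\ \theta_{0j}+v\ne0).\tag{2}$$

We regard $Q$ as a function on $\mathbb R^s$. Nothing changes if $\theta$ is confined to a set containing the ball of radius $r_n$ about $\theta_0$.

### 2.3 Asymptotic Results

We use the following conditions, whose constants do not depend on $n$.

**(C1)** The covariates are nonrandom with uniformly bounded entries, and the $m_i$ are bounded.

**(C2)** The true values of $\phi_{ijk}$ and $\log\sigma_{ij}^2$ are uniformly bounded.

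**(C3)** The eigenvalues of $\bar I$ lie in $[\kappa,1/\kappa]$ for some $\kappa>0$.

**(C4)** $a_n=O(n^{-1/2})$, $b_n\to0$ and $\omega_n\to0$.

A *consistent local maximizer* is an estimator $\hat\theta$ with $|\hat\theta-\theta_0|=O_p(\delta_n)$ that is a local maximizer of $Q$ with probability tending to one.

**Theorem 1** *If (C1)–(C4) hold and $s^4/n\to0$, then a consistent local maximizer exists.*

**Theorem 2** *Assume (C1)–(C4), $s^5/n\to0$, $\sqrt s\,\omega_n\to0$, and*

$$\min_j\tau_j/\delta_n\to\infty,\qquad \min_{j\in S}|\theta_{0j}|/\tau_j\to\infty.\tag{3}$$

*Let $M_n$ be nonrandom $k\times|S|$ matrices, with $k$ fixed and $M_nM_n^T\to G$ positive definite.*

*(a) Suppose that for some $\rho>0$ and all large $n$,*

$$p_j'(t)\ge\rho\tau_j\qquad(j\notin S,\ 0<t\le r_n).\tag{4}$$

*Then every consistent local maximizer satisfies $P(\hat\theta_j=0\text{ for all }j\notin S)\to1$ and*

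$$\sqrt n\,M_n\bar I_S^{-1/2}(\bar I_S+A_S)\big\{\hat\theta_S-\theta_{0S}+(\bar I_S+A_S)^{-1}c_S\big\}\to N_k(0,G)\tag{5}$$

*in distribution.*

*(b) Suppose, in place of (4), only that*

$$\liminf_{n\to\infty}\ \min_{j\notin S}\ \liminf_{t\downarrow0}\ p_j'(t)/\tau_j>0.\tag{6}$$

*Then at least one consistent local maximizer has both properties in (a).*

These are Theorems 13.3 and 13.4 of [7]. Taking $s$ fixed and $M_n$ the identity gives Theorems 13.1 and 13.2, where the second part of (3) follows from $\tau_j\to0$. The dimensions of $\beta,\gamma,\lambda$ need not have the same order.

Condition (C1) is (A1) and (A3) of [7], with "fixed $m_i$" understood as bounded. Condition (C3) is their assumption of a finite positive definite limiting information, expressed for growing dimension as in [3]. Their consistency proofs also use it. Three further points are implicit in [7].

1. Condition (C2) replaces compactness of the parameter space. It is automatic under (C1) when $s$ and $\theta_0$ are fixed.
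2. The conditions on $\omega_n$ control the remainder in the expansion of the penalty, which [7] treats as negligible. In the setting of Theorem 2 they follow from the Lipschitz condition (D) on $p_j''$ in [3], which gives $\omega_n=O(r_n)$ for slowly growing $r_n/\delta_n$.
3. The printed slope condition is (6). The sparsity argument in [7] applies it throughout a neighbourhood of radius of order $\delta_n$, which is (4). Theorem 2 covers both versions.

For the SCAD and hard thresholding penalties, points 2 and 3 impose nothing new. Both have $0\le p_j'\le2\tau_j$, with $p_j'\ge\tau_j$ on $(0,\tau_j/2]$ and $p_j'=0$ on $[a\tau_j,\infty)$ for a constant $a$. The second part of (3) therefore gives, for large $n$, $c=0$, $A=0$ and

$$\omega_n\le\max_{j\in S}\frac{2\tau_j}{|\theta_{0j}|-a\tau_j}\to0 .$$

If the first part of (3) also holds, take $r_n=(\delta_n\min_j\tau_j)^{1/2}$. Then (4) holds and $\omega_n=0$ for large $n$, and (5) becomes

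$$\sqrt n\,M_n\bar I_S^{1/2}(\hat\theta_S-\theta_{0S})\to N_k(0,G).$$

## 3 Oracle Property when $s^3/n\to0$

Fan and Peng [3] remark that regression structure allows their growth condition to be weakened to the one found in Huber [5]. In our proof this amounts to sharpening one inequality.

**Theorem 3** *With all other assumptions unchanged, Theorem 1 holds when $s^2/n\to0$, and Theorem 2 holds when $s^3/n\to0$.*

## 4 Examples

The following examples correspond to the three points in Sect. 2.3. Each satisfies the printed hypotheses of Theorem 13.2 or 13.4 of [7]. In all of them $\tau_j=\tau=n^{-1/4}$.

**Example 1 (unbounded variances).** Let $\beta,\gamma,\lambda$ each have dimension $d$, the least power of two exceeding $\log n$. Take the parameter space $[-2,2]^s$, all true coefficients equal to 1, all $m_i=2$, and the SCAD penalty. For subject 1 let

$$x_{11}=x_{12}=h_{12}=0,\qquad z_{121}=(1,0,\dots,0)^T,\qquad h_{11}=\tfrac{\log n}{d}(1,\dots,1)^T.$$

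Split the other subjects into three nearly equal groups, each with nonzero covariates in just one of the three regressions. Let these covariates cycle through the rows of a Hadamard matrix, with the entry for $\gamma_1$ set to zero. Then $\bar I$ is within $o(1)$ of a diagonal matrix with entries in $[1/3,1]$.

Only subject 1 involves $\gamma_1$, and the penalty is flat near 1. A consistent local maximizer must therefore have $\hat\gamma_1=y_{12}/y_{11}$ with probability tending to one. Since $y_{11}\sim N(0,n)$ and $y_{12}-y_{11}\sim N(0,1)$ are independent, $\sqrt n(\hat\gamma_1-1)$ has a Cauchy limit. Thus compactness for each $n$ cannot replace (C2).

**Example 2 (irregular penalty).** Take a model of fixed dimension satisfying (C1)–(C3), with $\bar I$ convergent and all nonzero coefficients equal to 1. Let $p_j'$ be continuous with values in $[0,\tau]$, equal to 0 for $|t-1|\le1/(2n)$ and to $\tau$ for $|t-1|\ge1/n$. Then $a_n=b_n=0$ and (4) holds.

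At a consistent local maximizer, Lemma 1 below gives $\ell'(\hat\theta)/n=O_p(n^{-1/2})=o_p(\tau)$. Stationarity then forces $|\hat\theta_j-1|<1/n$ for $j\in S$ with probability tending to one, which contradicts (5). Thus $a_n$ and $b_n$ alone do not control the penalty.

**Example 3 (nonuniform slope).** In the same model, suppose that some coefficient is zero, and let $p_j'(t)=\tau(1-nt)_+$. Then (6) holds and $a_n=b_n=\omega_n=0$ for large $n$, provided $r_n\to0$.

The ordinary maximum likelihood estimator is asymptotically normal with nonsingular covariance. With probability tending to one, all its coordinates therefore exceed $1/n$ in absolute value. The penalty is locally constant there, so this estimator is a consistent local maximizer of $Q$ with no zero coordinate. Thus "at least one" cannot be replaced by "every" in Theorem 2(b).

## 5 Discussion

The four theorems of [7], with their implicit conditions made explicit, reduce to one gradient inequality and a central limit theorem for the score. The powers of $s$ have a simple source. The relative error in the inequality is of order $s^{3/2}\delta_n$. Consistency requires this to be $o(1)$, which is $s^4/n\to0$. Normality requires it to be $o(s^{-1/2})$, which is $s^5/n\to0$.

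As in [7], the results concern local maximizers and nonrandom tuning parameters. We make no claim about global maximizers, or that the rates in Theorem 3 are optimal.

## Appendix A: Linearization of the Score

Stack the quantities $\mu_{ij}$, $\phi_{ijk}$ and $\log\sigma_{ij}^2$ of subject $i$ into a vector $B_i\theta$. By (C1), $B_i$ has bounded entries and a bounded number of rows, so

$$\|B_i\|\le\|B_i\|_F\le C\sqrt s .$$

Let $f_i(\eta)$ be the contribution of subject $i$ to (1) when this vector equals $B_i\theta_0+\eta$. Then $\ell(\theta_0+u)=\sum_if_i(B_iu)$.

Let $e_i=y_i-Ey_i$ and $w_i=1+|e_i|^2$. By (1), $f_i(\eta)$ is a quadratic polynomial in $e_i$. Its coefficients are smooth functions, depending only on $m_i$, of $\eta$ and the true $\phi_{ijk}$ and $\log\sigma_{ij}^2$. By (C1) and (C2), these true values range over a compact set, and the true $\Sigma_i$ are bounded. Hence

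$$\text{the first three derivatives of }f_i\text{ have norm at most }Cw_i\text{ on }|\eta|\le1,\qquad Ew_i^3\le C.\tag{7}$$

Put $g=\ell'(\theta_0)/n=n^{-1}\sum_iB_i^Tf_i'(0)$. The usual likelihood identities for the normal family give $Ef_i'(0)=0$, $\mathrm{Cov}(g)=\bar I/n$ and $E\ell''(\theta_0)=-n\bar I$.

**Lemma 1** *Assume (C1), (C2) and $\sqrt s\,r_n\to0$. For all large $n$ there is a random variable $\Lambda_n=O_p(s^{3/2}r_n)$ such that*

$$|\ell'(\theta_0+u)/n-g+\bar Iu|\le\Lambda_n|u|\qquad\text{for all }|u|\le r_n.$$

*Proof* For large $n$ we have $|B_iu|\le1$ for all $i$ and all $|u|\le r_n$. Let $H=\ell''(\theta_0)/n+\bar I$. Taylor's formula for $f_i'$ and (7) give

$$|\ell'(\theta_0+u)/n-g+\bar Iu|\le\|H\|\,|u|+\frac Cn\sum_i\|B_i\|\,w_i\,|B_iu|^2 .$$

The last term is at most $Cs^{3/2}r_n|u|\,n^{-1}\sum_iw_i$, and $n^{-1}\sum_iw_i=O_p(1)$. The matrix $H$ is the average of the independent matrices $B_i^Tf_i''(0)B_i$ after centring. Each of these has Frobenius norm at most $Csw_i$ before centring, so $E\|H\|_F^2\le Cs^2/n$. Finally, $s/\sqrt n=\sqrt s\,\delta_n\le\sqrt s\,r_n$ for large $n$. □

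## Appendix B: Proofs of Theorems 1–3

Decreasing $r_n$ does not increase $\omega_n$ and preserves (4). If $s^\alpha\delta_n\to0$, replacing $r_n$ by $\min\{r_n,(\delta_n/s^\alpha)^{1/2}\}$ gives $s^\alpha r_n\to0$ and keeps $r_n/\delta_n\to\infty$. We may therefore assume $s^{3/2}r_n\to0$ in Theorem 1 and $s^2r_n\to0$ in Theorem 2.

Absorb the penalties on $S$ into the likelihood by writing

$$L(u)=\frac{\ell(\theta_0+u)}n-\sum_{j\in S}P_j(\theta_{0j}+u_j),\qquad\text{so that}\qquad \frac{Q(\theta_0+u)}n=L(u)-\sum_{j\notin S}p_j(|u_j|).$$

Put $\xi=g-c$ and $\varepsilon_n=\Lambda_n+\omega_n$. Adding Lemma 1 and (2) gives

$$\boxed{\ |L'(u)-\xi+(\bar I+A)u|\le\varepsilon_n|u|\ }\tag{8}$$

whenever $|u|\le r_n$ and $\theta_{0j}+u_j\ne0$ for all $j\in S$. Here $\varepsilon_n=o_p(1)$, and in Theorem 2 also $\sqrt s\,\varepsilon_n=o_p(1)$. Moreover $|\xi|=O_p(\delta_n)$, because $E|g|^2=\mathrm{tr}(\bar I)/n\le\delta_n^2/\kappa$ and $|c|\le\sqrt s\,a_n$.

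***Proof of Theorem 1*** Let $\hat u$ maximize $Q(\theta_0+u)$ over $|u|\le r_n$. A function measurable in the data and continuous on a compact set has a measurable maximizer [6, Lemma 2], so $\hat u$ may be taken measurable.

Since $p_j\ge0=p_j(0)$, we have $L(\hat u)\ge L(0)$. On the segment from 0 to $\hat u$, the function $L$ is continuous and (8) applies at all but finitely many points. Integration gives

$$0\le L(\hat u)-L(0)=\int_0^1\hat u^TL'(t\hat u)\,dt\le|\xi|\,|\hat u|-\tfrac12(\kappa-b_n-\varepsilon_n)|\hat u|^2 .$$

Thus $|\hat u|\le4|\xi|/\kappa$ with probability tending to one, and so $|\hat u|=O_p(\delta_n)=o_p(r_n)$. With probability tending to one, $\hat u$ is therefore interior to the ball, and $\theta_0+\hat u$ is a local maximizer of $Q$. □

***Proof of Theorem 2*** (a) Let $\hat\theta=\theta_0+\hat u$ be any consistent local maximizer. We work on the event that it is a local maximizer, $|\hat u|<r_n$, and $\hat\theta_j\ne0$ for all $j\in S$. By (3), this event has probability tending to one.

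*Sparsity.* By (8) and (3),

$$|L'(\hat u)|\le|\xi|+(\kappa^{-1}+b_n+\varepsilon_n)|\hat u|=O_p(\delta_n)=o_p(\min_j\tau_j).$$

If $\hat u_j\ne0$ for some $j\notin S$, stationarity in that coordinate and (4) give $|L'(\hat u)|\ge p_j'(|\hat u_j|)\ge\rho\tau_j$. The probability that such a $j$ exists therefore tends to zero.

*Normality.* Stationarity gives $L'(\hat u)_S=0$. When $\hat u$ vanishes off $S$, the rows of (8) indexed by $S$ read

$$|(\bar I_S+A_S)\hat u_S+c_S-g_S|\le\varepsilon_n|\hat u|=o_p(n^{-1/2}).$$

Since $\|M_n\bar I_S^{-1/2}\|$ is bounded, the left side of (5) equals $\sqrt n\,M_n\bar I_S^{-1/2}g_S+o_p(1)$.

Fix a nonzero $t\in\mathbb R^k$. Let $v\in\mathbb R^s$ equal $\bar I_S^{-1/2}M_n^Tt$ on $S$ and zero elsewhere, so that $|v|$ is bounded. Then

$$\sqrt n\,t^TM_n\bar I_S^{-1/2}g_S=\sum_in^{-1/2}(B_iv)^Tf_i'(0).$$

The summands are independent and centred, with total variance $v^T\bar Iv=t^TM_nM_n^Tt\to t^TGt$. By (7), their third absolute moments sum to $O(s^{3/2}/\sqrt n)\to0$. Lyapunov's theorem and the Cramér–Wold device give (5).

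(b) By (6), there is $\rho>0$ such that, for each large $n$, we have $p_j(t)\ge\rho\tau_jt$ for all $j\notin S$ on some interval $[0,t_n]$ with $t_n>0$. Replace these $p_j(t)$ by $\rho\tau_jt$, and call the new objective $\tilde Q$. Theorem 1 and part (a) give a consistent local maximizer $\hat\theta$ of $\tilde Q$ with both required properties. When $\hat\theta$ vanishes off $S$, every $\theta$ sufficiently near it satisfies

$$Q(\theta)\le\tilde Q(\theta)\le\tilde Q(\hat\theta)=Q(\hat\theta).$$

So $\hat\theta$ is also a local maximizer of $Q$. □

***Proof of Theorem 3*** Let $J_i=\mathrm{Cov}\{f_i'(0)\}$, so that $\bar I=n^{-1}\sum_iB_i^TJ_iB_i$. At the true parameter, put $\epsilon_i=T_ie_i$, which has independent $N(0,\sigma_{ij}^2)$ coordinates. The components of $f_i'(0)$ are

$$\Sigma_i^{-1}e_i,\qquad \epsilon_{ij}e_{ik}/\sigma_{ij}^2\quad(k<j),\qquad (\epsilon_{ij}^2/\sigma_{ij}^2-1)/2 .$$

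Hence $J_i$ is block diagonal. Its blocks are $\Sigma_i^{-1}$, the matrices $\sigma_{ij}^{-2}\mathrm{Cov}(e_{i1},\dots,e_{i,j-1})$ for $j\ge2$, and one half of the identity. By (C1) and (C2), their eigenvalues are bounded away from zero. By (C3), it follows that $\|n^{-1}\sum_iB_i^TB_i\|\le C$.

The matrix $W=n^{-1}\sum_iw_iB_i^TB_i$ therefore has $\|EW\|\le C$. As for $H$ in Lemma 1, $E\|W-EW\|_F^2\le Cs^2/n$. Thus $\|W\|=O_p(1)$ when $s^2/n\to0$. The Taylor remainder in Lemma 1 is at most $C\sqrt s\,u^TWu$, so the lemma holds with $\Lambda_n=O_p(\sqrt s\,r_n)$.

We can arrange $\sqrt s\,r_n\to0$ when $s^2/n\to0$, and $sr_n\to0$ when $s^3/n\to0$. These give $\varepsilon_n=o_p(1)$ and $\sqrt s\,\varepsilon_n=o_p(1)$ under the respective hypotheses. The only other use of a growth condition was in Lyapunov's theorem, which needs just $s^3/n\to0$. The two proofs above now apply unchanged. □
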